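\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MA}{\operatorname{MA}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ddb}{\partial\bar\partial}
\newcommand{\cE}{\mathcal{E}}

\title[Boundary terms for Bergman determinantal point processes]{Boundary terms in the free energy of Bergman determinantal point processes on strongly pseudoconvex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega\subset\mathbb{C}^n$ be a smoothly bounded strongly pseudoconvex domain, let $\phi$ be smooth and strictly plurisubharmonic on $\overline\Omega$, and let $\Lambda_k$ be the determinantal point process of the Bergman space with weight $e^{-k\phi}$. For every $u\in C_c^\infty(\Omega)$, with no plurisubharmonicity assumption on $\phi+u$, we compute $\log\mathbb{E}[e^{-k\langle u,\Lambda_k\rangle}]$ up to $o(k^n)$. The leading term is given by the Monge-Amp\`ere energy of the envelope of $\phi+u$. It is followed by a term of order $k^n\log k$, whose coefficient is half the mass that $u$ draws in from the boundary. The term of order $k^n$ consists of a bulk entropy and an explicit boundary integral involving the Levi form.
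\end{abstract}

\maketitle

\section{Introduction}

In \cite{Eum24}, Eum carried a limit theorem of Berman and Boucksom \cite{BB10} over to determinantal point processes (DPPs) with infinitely many points. Take a bounded pseudoconvex domain $\Omega\subset\mathbb{C}^n$ with Lebesgue measure $d\lambda$ and a smooth strictly plurisubharmonic (psh) function $\phi$. Let $\Lambda_k$ be the DPP defined by the Bergman kernel of $L^2(e^{-k\phi}d\lambda)\cap\mathcal{O}(\Omega)$. Eum's theorem says that
\begin{equation}\label{eum}
\lim_{k\to\infty}\frac1{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=-\cE(\phi+u)
\end{equation}
if $u\in C_c^\infty(\Omega)$ is admissible, that is, if $\phi+u$ is strictly psh. Here $dd^c=\frac{i}{2\pi}\ddb$ and
\[
\cE(w)=\frac1{(n+1)!}\sum_{j=0}^n\int_\Omega(w-\phi)(dd^cw)^j\wedge(dd^c\phi)^{n-j}.
\]

For general $u$ one has to replace $\phi+u$ by its envelope $p$, the largest psh function below $\phi+u$. The difficulty, pointed out in \cite[Remark 2]{Eum24}, is that $p-\phi$ need not have compact support. In \cite{Eum26}, Eum found a growth condition on weights on Stein manifolds which forces compact support, and proved a large deviation principle under that condition.

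In this paper we allow the support of $p-\phi$ to reach the boundary, and we determine the effect of the boundary to three terms. Our hypotheses on $\Omega$ and $\phi$ are stronger than those of \eqref{eum}: the domain is smoothly bounded and strongly pseudoconvex, and $\phi$ is smooth and strictly psh on $\overline\Omega$. The test function $u\in C_c^\infty(\Omega)$ is arbitrary. Write
\[
\MA(w)=\pi^{-n}\det[\ddb w],\qquad \Ent(w)=\int_\Omega\MA(w)\log\MA(w)\,d\lambda .
\]
We show that $p\in C^{1,1}(\overline\Omega)$. Let $a\ge0$ be the outward normal derivative of $p-\phi$, let $L_x$ be the Levi form of the signed distance to $\partial\Omega$, and let $d\sigma$ be surface measure. On $\partial\Omega\times(0,\infty)$ put
\begin{equation}\label{nu}
J(x,t)=\frac1{4\pi^n}\det\left[(\ddb\phi+tL_x)|_{T^{1,0}_x\partial\Omega}\right],\qquad d\nu=J\,d\sigma\,dt,
\end{equation}
and set $M=\nu\{t<a(x)\}$. Theorem \ref{main} states that
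\begin{equation}\label{formula}
\begin{split}
\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]={}&-k^{n+1}\cE(p)+\frac M2\,k^n\log k\\
&+\frac{k^n}2\left(\Ent(\phi)-\Ent(p)+\int_{\{t<a\}}\log(2\pi t^2J)\,d\nu\right)+o(k^n).
\end{split}
\end{equation}
No symmetry is needed, and nothing is assumed about the free boundary of the contact set $\{p=\phi+u\}$. The number $M$ equals $\int_\Omega(\MA(p)-\MA(\phi))d\lambda$. Thus the boundary acts as a reservoir of particles, and each particle drawn from it contributes $\frac12\log k$. This happens for all large multiples of $u$ as soon as $u$ takes a negative value (Corollary \ref{cor}).

On compact manifolds with positively curved weights, lower order terms were obtained from analytic torsion in \cite{KMMW17} for curves and in \cite{Eum25} in all dimensions. For planar Coulomb gases the entropy term appears in \cite{LS17}, and terms of order $k\log k$ are known for rotation invariant models with hard edges \cite{Cha24}. We know of no earlier expansion with a boundary term for general domains in dimension $n\geq2$.

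The proof starts from the Jacobi formula used in \cite{Eum24}. With it we spread the boundary layer from width $1/k$ to width $m/k$ and replace $\phi+u$ by a psh weight. The cost of these changes is computed with the interior and boundary scalings of Berman \cite{Ber09,Ber05}. As $m\to\infty$ the new weight becomes slowly varying in a suitable K\"ahler metric. We then use a relative form of the anomaly formula of Bismut, Gillet and Soul\'e \cite{BGS88} and the local computation of Bismut and Vasserot \cite{BV89}. The envelope is degenerate, so the usual spectral gap is absent. It is replaced by a count of small eigenvalues in the spirit of Berndtsson \cite{Bern02}.

\section{Determinantal point process}

From now on $\Omega$, $\phi$ and $u$ are as in \eqref{formula}, $\psi=\phi+u$, and $k$ is a large \emph{real} number. We fix a defining function $\rho\in C^\infty(\overline\Omega)$, strictly psh on $\overline\Omega$, with $|\nabla\rho|=1$ on $\partial\Omega$. We regard $\ddb w$ as a Hermitian matrix and write $\Pi=\partial\rho\otimes\bar\partial\rho$.

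A \emph{weight} is a real function $\Psi\in C(\overline\Omega)$. Let $K_\Psi$ be the reproducing kernel of $H(\Psi)=L^2(e^{-\Psi}d\lambda)\cap\mathcal{O}(\Omega)$, and let $B_\Psi(z)=K_\Psi(z,z)e^{-\Psi(z)}$. Let $P_\Psi$ be the orthogonal projection of $L^2(d\lambda)$ onto $e^{-\Psi/2}H(\Psi)$. The process $\Lambda_k$ is the DPP whose kernel is that of $P_{k\phi}$. For $U\in C_c(\Omega)$ define
\[
F(\Psi+U,\Psi)=\log\det\left[I+P_\Psi(e^{-U}-1)P_\Psi\right].
\]
We take two identities from \cite{Eum24}, whose proofs do not use plurisubharmonicity:
\begin{equation}\label{jac}
\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=F(k\psi,k\phi),\qquad
F(\Psi+U,\Psi)=-\int_0^1\!\!\int_\Omega UB_{\Psi+\theta U}\,d\lambda\,d\theta.
\end{equation}
All the spaces $H(\Psi)$ coincide as sets, and $e^F$ is the determinant of one inner product relative to another. Hence $F(\Psi'',\Psi)=F(\Psi'',\Psi')+F(\Psi',\Psi)$. The same cocycle identity holds, by integration by parts, for
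\[
\cE(\Psi+U,\Psi)=\int_0^1\!\!\int_\Omega U\MA(\Psi+\theta U)\,d\lambda\,d\theta,
\]
where $\Psi$ and $U$ are $C^{1,1}$ and $U$ has compact support.

We also need variations that do not have compact support.

\begin{lemma}\label{mass}
Let $U\in C_c(\Omega)$ and $G\in C(\overline\Omega)$. Then $B_{\Psi+U}-B_\Psi$ is integrable with integral zero, and
\[
\frac d{d\theta}F(\Psi+U+\theta G,\Psi+\theta G)=\int_\Omega G\,(B_{\Psi+\theta G}-B_{\Psi+U+\theta G})\,d\lambda .
\]
\end{lemma}

\begin{proof}
The derivative of $P=P_\Psi$ in a direction $W$ is $\partial_WP=PWP-\frac12(WP+PW)$. The operator $UP$ is trace class, by interior estimates for holomorphic functions. So $\partial_UP$ is trace class with trace zero, and the same holds for $P_{\Psi+U}-P_\Psi$. For bounded $f$ with compact support,
\[
\Tr f(P_{\Psi+U}-P_\Psi)=\int_\Omega f(B_{\Psi+U}-B_\Psi)\,d\lambda.
\]
This gives integrability, and the identity extends to all bounded $f$ by exhaustion. Finally $\Tr(U\partial_GP)=\Tr(G\partial_UP)$, so the last assertion follows by differentiating \eqref{jac}.
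\end{proof}

\section{Plurisubharmonic envelope}

Let $S=\{p=\psi\}$ be the contact set. The next proof combines the approximation of \cite{Ber19} with the boundary estimates of \cite{CKNS85}.

\begin{proposition}\label{env}
We have $p\in C^{1,1}(\overline\Omega)$ and $p=\phi$ on $\partial\Omega$. The function $p$ is maximal on $\Omega\setminus S$, and
\begin{equation}\label{stokes}
\int_\Omega(\MA(p)-\MA(\phi))\,d\lambda=M.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\Gamma>\max|\det\ddb\psi|$. By \cite{CKNS85}, for each $\beta\ge1$ there is a strictly psh $w\in C^\infty(\overline\Omega)$ with $\det\ddb w=\Gamma e^{\beta(w-\psi)}$ and $w=\psi$ on $\partial\Omega$. We bound $v=w-\psi$ in $C^2$ independently of $\beta$.

By the choice of $\Gamma$, $v$ has no positive maximum. So $\det\ddb w\le\Gamma$, and comparison with $\psi+C\rho$ gives $C\rho\le v\le0$. Put $\mathcal L=w^{j\bar l}\partial_j\partial_{\bar l}-\beta$ and $\mathcal T=\sum w^{j\bar j}\ge c$. Then $\mathcal L\rho\ge c\mathcal T$. Differentiating the equation along a constant real unit vector $e$ gives $|\mathcal Lv_e|\le C\mathcal T$ and $\mathcal Lv_{ee}\ge-C\mathcal T$. The maximum principle for $\pm v_e+C\rho$ bounds $\nabla v$. Applied to $v_{ee}+C\rho$, and combined with $\Delta w\ge0$, it reduces the bound on $\nabla^2v$ to the boundary.

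Let $0\in\partial\Omega$, with normal direction $x_n$, where $z_n=x_n+iy_n$. The tangential second derivatives at $0$ are bounded because $v=0$ on $\partial\Omega$. Let $X=\partial_e+b\,\partial_{x_n}$ with $e\perp\partial_{x_n}$ and $b=-\rho_e/\rho_{x_n}$. Put $\mathcal Q=w^{j\bar l}v_{y_nj}v_{y_n\bar l}$. From $\partial_{x_n}=2\partial_{z_n}+i\partial_{y_n}$ and $w^{j\bar l}w_{n\bar l}=\delta^j_n$ we get
\[
|\mathcal L(Xv)|\le C\mathcal T+\mathcal Q,\qquad \mathcal L(v_{y_n}^2)\ge2\mathcal Q-C\mathcal T.
\]
Hence, for $C_2\gg C_1\gg1$, the function $\pm Xv+v_{y_n}^2-C_1|z|^2+C_2\rho$ is a subsolution of $\mathcal L$ on the intersection of $\Omega$ with a small ball. It is nonpositive on the boundary of this set and vanishes at $0$. This bounds $(Xv)_{x_n}(0)$. The complex tangential block of $\ddb w(0)$ is at least that of $\ddb\phi(0)$, since $v\le0$. So $\det\ddb w\le\Gamma$ bounds $w_{n\bar n}(0)$.

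As $\beta\to\infty$, a subsequence of the $w$ converges in $C^1(\overline\Omega)$ to a psh function in $C^{1,1}(\overline\Omega)$. The limit is at most $\psi$, equals $\psi$ on $\partial\Omega$, and has no Monge-Amp\`ere mass where it is less than $\psi$. By the comparison principle \cite{BT76} it is maximal there and equals $p$. If $a_\beta$ is the normal derivative of $w-\phi$, Stokes' theorem gives
\[
\int_\Omega(\MA(w)-\MA(\phi))d\lambda=\int_{\partial\Omega}\int_0^{a_\beta}\frac{d^c\rho\wedge(dd^c\phi+t\,dd^c\rho)^{n-1}}{(n-1)!}\,dt=\nu\{t<a_\beta\}.
\]
The densities $\MA(w)$ are bounded and converge weakly, so \eqref{stokes} follows.
\end{proof}

In particular $p-\phi=\alpha\rho$, where $\alpha$ is Lipschitz on $\overline\Omega$ and equals $a$ on $\partial\Omega$. We call $z\in\Omega$ \emph{regular} if $p$ has a second order Taylor expansion at $z$. Almost every point is regular.

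\begin{lemma}\label{smooth}
For small $r>0$ there is $p_r\in C^\infty(\overline\Omega)$ with the following properties.
\begin{enumerate}
\item $|p_r-p|\le Cr^2$, $\ddb p_r\ge cr^2I$, and $|\nabla^jp_r|\le C_jr^{2-j}$ for $j\ge2$.
\item On a collar $\Sigma=\{|\rho|\le c_0r\}$ we have $\ddb p_r\ge cI$ and $p_r=\phi+\alpha_r\rho$. Here $|\alpha_r-\alpha|\le Cr$ and $|\nabla^j\alpha_r|\le C_jr^{1-j}$ for $j\ge1$.
\item Let $z$ be regular. As $r\to0$, locally uniformly in $\zeta$, we have $\nabla^2p_r(z+r\zeta)\to\nabla^2p(z)$, and $r^{-2}(p_r-p)(z+r\zeta)$ tends to a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\alpha$ be the mollification at scale $r$ of a Lipschitz extension of $\alpha$. On $\{|\rho|\le8c_0r\}$ put $q_1=\phi+(\tilde\alpha+K_1r+K_2\rho)\rho$. There $|\rho\nabla^2\tilde\alpha|\le Cc_0$ and $\tilde\alpha\ge-Cr$. The terms $\partial\tilde\alpha\otimes\bar\partial\rho$ are absorbed by $2K_2\Pi$ and a small part of $\ddb\phi$. So if $c_0$ is small and $K_2$ is large, then $\ddb q_1\ge cI$ for every $K_1\geq0$ and small $r$.

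On $\{|\rho|\ge c_0r/2\}$ let $q_2$ be the radial mollification of $p$ at scale $c_0r/4$, minus $2K_1c_0r^2$. Where both functions are defined,
\[
q_1-q_2=K_1r(\rho+2c_0r)+O(r^2),
\]
with an error independent of $K_1$. For large $K_1$ this exceeds $r^2$ when $|\rho|\le c_0r$, and is less than $-r^2$ when $|\rho|\ge4c_0r$. Let $p_r$ be $r^2\rho$ plus the regularized maximum of $q_1$ and $q_2$ with parameter $r^2$. Since $|\nabla^j(q_1-q_2)|\le C_jr^{2-j}$ for all $j\geq0$, (1) and (2) hold. Property (3) follows by mollifying the Taylor expansion.
\end{proof}

\section{Weighted Bergman space}

Put $y=-k\rho$. Near $\partial\Omega$ we use the \emph{layer coordinates} $(x,y)$, where $x$ is the nearest boundary point. Then $d\lambda=k^{-1}(1+O(|\rho|))\,d\sigma\,dy$. Suppose that $|f_k|\le C(1+ky^{-2})$ on $\{y\ge\varepsilon\}$, that $f_k\to f$ almost everywhere in $\Omega$, and that $k^{-1}f_k(x,y)\to\tilde f(x,y)$ pointwise. Then
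\begin{equation}\label{dct}
\int_{\{y\ge\varepsilon\}}f_k\,d\lambda\to\int_\Omega f\,d\lambda+\int_{\partial\Omega}\int_\varepsilon^\infty\tilde f\,dy\,d\sigma,
\end{equation}
because the region $\{y\ge Y,\ |\rho|\le\eta\}$ contributes $O(\eta+1/Y)$. For a continuous function $H$ on $[0,\infty)$ we write
\[
h_H(t)=\int_0^\infty e^{-ty-H(y)}\,dy.
\]

\begin{definition}
A family of weights $\Psi_k$ is \emph{tame} if there is a constant $C$ with two properties. First, $kp-C\le\Psi_k\le k\psi+C$. Second, for each $z\in\Omega$ there is a real affine function $l$ with $l(z)=\Psi_k(z)$ and $\Psi_k\le l+C$ on $\Omega\cap B(z,k^{-1/2})$.
\end{definition}

The families $kp$ and $k\psi$ are tame. The second property is preserved by bounded perturbations, convex combinations and minima.

\begin{proposition}\label{berg}
Let $\Psi_k$ be tame and $B_k=B_{\Psi_k}$.
\begin{enumerate}
\item $B_k\le C_\varepsilon(k^n+k^{n+1}y^{-2})$ on $\{y\ge\varepsilon\}$.
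\item $B_k\le Ck^{n+1}e^{kp-\Psi_k}$ on $\{y\ge1\}$.
\item Let $z$ be regular and $W_k=\Psi_k-kp$. Suppose that $W_k(z)$ is bounded and that $W_k(z+\zeta/\sqrt k)-W_k(z)\to0$ locally uniformly in $\zeta$. Then $k^{-n}B_k(z)\to\MA(p)(z)$.
\item Let $x\in\partial\Omega$. Suppose that $\Psi_k-k\phi-H(y)\to0$ uniformly on $\{y\le Y\}\cap B(x,Yk^{-1/2})$ for every $Y$. Then, for $y>0$,
\[
k^{-n-1}B_k(x,y)\to\int_{a(x)}^\infty\frac{e^{-ty-H(y)}}{h_H(t)}J(x,t)\,dt.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Recall that $K_\Psi(z,z)$ is the supremum of $|f(z)|^2$ over the unit ball of $H(\Psi)$.

(1) The domain contains a polydisc centered at $z$ with radius $c_\varepsilon k^{-1/2}$ in the complex tangential directions and $c_\varepsilon\min(k^{-1/2},|\rho(z)|)$ in the normal direction. Apply the submean inequality to $|f|^2e^{-l}$ on it.

(2) If $\|f\|=1$, then (1) gives $\log|f|^2\le kp+\log(Ck^{n+1})$ on $S\cap\{y\ge1\}$ and on $\{y=1\}$. The inequality extends to $\{y\geq1\}$ because $p$ is maximal off $S$.

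(3) Subtract a pluriharmonic polynomial so that $q_k(\zeta)=kp(z+\zeta/\sqrt k)$ converges locally uniformly to the Hermitian form $Q$ of $\ddb p(z)$. By normal families, $\limsup k^{-n}B_k(z)$ is at most the Bergman density of $e^{-Q}$ on $\mathbb{C}^n$, which is $\pi^{-n}\det Q$.

For the lower bound we may assume $Q>0$. Fix a large $R$, and on $|\zeta|<4R$ replace $q_k$ by $\max(q_k,Q+9-|\zeta|^2/R^2)$. For large $k$ the new function is psh on the whole rescaled domain, is within $10$ of $q_k$, and has Hessian at least $Q/2$ on $|\zeta|\le2R$. Cut off the function $1$ between $|\zeta|=R$ and $|\zeta|=2R$, and make it holomorphic by H\"ormander's estimate \cite{Hor65} for this weight. Since $\Psi_k\ge kp-C$, the correction has squared norm at most $C\int_{|\zeta|\ge R}e^{-Q}$ for the true weight. It is holomorphic near $0$, so its value at $0$ is also small. Let $R\to\infty$.

(4) Choose unitary coordinates centered at $x$ with $\rho=\re z_n+O(|z|^2)$. Let $\re q(z')$ be the pluriharmonic part of the quadratic term of $\rho(z',0)$. Put $\zeta'=\sqrt kz'$ and $\zeta_n=\frac k2(z_n+q(z'))$. Then $d\lambda(z)=4k^{-n-1}d\lambda(\zeta)$, and $y$ converges in $C^\infty_{loc}$ to $-2\re\zeta_n-L_x(\zeta')$, which we again call $y$. Modulo a pluriharmonic polynomial, the functions $k\phi$, $kp$ and $\Psi_k$ converge to $Q$, $Q-ay$ and $Q+H(y)$. Here $Q(\zeta')$ is the tangential Hessian of $\phi$ and $a=a(x)$.

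By the Paley-Wiener theorem, a holomorphic $f\in L^2(\{y>0\},e^{-Q-H})$ has the form $\int f_t(\zeta')e^{t\zeta_n}dt$ with $f_t$ entire, and
\[
\|f\|^2=\pi\int h_H(t)\int_{\mathbb{C}^{n-1}}|f_t|^2e^{-Q-tL_x}\,d\lambda\,dt.
\]
If $f$ is a limit of rescaled unit vectors, then $\|f\|\le1$, and (2) gives $|f|^2\le Ce^{Q-ay}$ for $y\ge1$. Thus $e^{-a\zeta_n}f(\zeta',\cdot)$ is bounded on a left half-plane, and $f_t=0$ for $t<a$. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{cs}
|f(0,-y/2)|^2\le\pi^{-n}\int_a^\infty\frac{e^{-ty}\det(Q+tL_x)}{h_H(t)}\,dt.
\end{equation}
This is the required upper bound.

Equality in \eqref{cs} is approached by unit vectors for which $f_t$ is constant in $\zeta'$ and vanishes for $t$ outside a compact subset of $(a,\infty)$. Such an $f$ is entire and lies in $L^2(\{y>0\},e^{-Q+ay})$. Multiply it by a fixed cutoff function of $(\zeta'/\sqrt R,\zeta_n/R)$, and correct it by H\"ormander's estimate for the psh weight $kp+e^{-y/R}$. By dilation invariance of the model, the gradient of the cutoff in the metric $\ddb e^{-y/R}$ is bounded independently of $R$ for large $k$. So the squared norm of the correction is asymptotically bounded by a constant times a tail of $\int|f|^2e^{-Q+ay}$. We conclude as in (3).
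\end{proof}

We now introduce the auxiliary weights. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Let $m$ be a large parameter, always with $k\ge k_0(m)$, and put
\[
\delta=m/k,\qquad\varrho=\delta-\rho,\qquad r=k^{-1/2},\qquad\chi_m=\chi(y/m).
\]
For a constant $A$ to be chosen, define
\begin{gather*}
G(y)=\frac{Am}{1+y/m},\qquad G_a(y)=G(y)-ay\chi_m,\\
\Phi_0=k\phi+G,\qquad\Phi=\Phi_0+k\chi_m(p-\phi),\qquad\Phi_1=\Phi_0+k\chi_m(p_r-\phi).
\end{gather*}
The terms of $\ddb\Phi$ and $\ddb\Phi_1$ in which $\chi_m$ is differentiated are supported in $\{m\le y\le2m\}$. Since $\alpha$ and $\alpha_r$ are uniformly Lipschitz, they lie between $\pm Ck(I+\delta^{-1}\Pi)$. On the other hand
\[
\ddb G=Ak\frac{\delta^2}{\varrho^2}\ddb\rho+2A\frac\delta\varrho\cdot\frac m{\varrho^2}\Pi.
\]
We fix $A>4\max a$, independent of $m$ and $k$, so large that $\frac12\ddb G$ dominates these terms and $\frac12G''\le G_a''\le2G''$. Then $\Phi_0$, $\Phi$ and $\Phi_1$ are psh, with Hessians at most $C(kI+m\varrho^{-2}\Pi)$. Moreover, for $i=0,1$,
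\begin{equation}\label{lower}
\ddb\Phi_i\ge cI\ \text{ on }\Omega,\qquad\ddb\Phi_i\ge c\frac\delta\varrho\left(kI+\frac m{\varrho^2}\Pi\right)\ \text{ on }\Sigma.
\end{equation}

\begin{proposition}\label{reduce}
For fixed $m$, as $k\to\infty$,
\begin{align*}
F(k\psi,k\phi)+\cE(\Phi,\Phi_0)={}&F(\Phi_1,\Phi_0)+\cE(\Phi_1,\Phi_0)\\
&+k^n\int_{\{t<a\}}\log(th_G)\,d\nu+k^n\int_{\{t>a\}}\log\frac{h_G}{h_{G_a}}\,d\nu+o(k^n).
\end{align*}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $m$.

\emph{Step 1: adding $G$.} Fix $\theta\in[0,1]$ and let $b_k=k^{-n}(B_{k\phi+\theta G}-B_{k\psi+\theta G})$. Apply Proposition \ref{berg} to $u$ and to the test function $0$. At almost every point of $S$ the function $\psi-p$ vanishes to second order, so (3) applies. Off $S$ we use (2). This gives
\[
b_k\to\MA(\phi)-\MA(p)\ \text{ a.e.},\qquad k^{-1}b_k(x,y)\to\int_0^{a(x)}\frac{e^{-ty-\theta G(y)}}{h_{\theta G}(t)}J\,dt.
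\]
The second limit has integral $M$. By \eqref{dct}, \eqref{stokes} and Lemma \ref{mass},
\begin{equation}\label{tight}
\lim_{\varepsilon\to0}\limsup_{k\to\infty}\left|\int_{\{y<\varepsilon\}}b_k\,d\lambda\right|=0.
\end{equation}
If $u$ has constant sign, then so has $b_k$ near $\partial\Omega$, because $K_\Psi(z,z)$ increases with $\Psi$. In that case \eqref{tight} holds with $|b_k|$ in place of $b_k$. A general $u$ lies between two test functions of constant sign, so by the same monotonicity this stronger statement always holds. The same argument with $\varepsilon=1$ bounds $\int|b_k|$ uniformly in $k$ and $\theta$. Hence
\[
\int_\Omega Gb_k\,d\lambda\to-\frac d{d\theta}\int_{\{t<a\}}\log h_{\theta G}\,d\nu
\]
boundedly in $\theta$. Since $h_0(t)=1/t$, Lemma \ref{mass} yields
\begin{equation}\label{s1}
F(k\psi,k\phi)=F(\Phi_0+ku,\Phi_0)+k^n\int_{\{t<a\}}\log(th_G)\,d\nu+o(k^n).
\end{equation}

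\emph{Step 2: passing to the envelope.} We have $\Phi_0+ku=\Phi+V$, where $V=k\chi_m(\psi-p)\geq0$ and $\Phi=kp+O(1)$. Write $V=V_1+V_2$ with $V_1=\min(V,\sqrt k|\rho|)$. We add $V_1$ first. All the weights below are tame, uniformly in $\theta\in[0,1]$.

Let $B_\theta=B_{\Phi+\theta V_1}$ and $f_k=k^{-n}\int_0^1V_1B_\theta\,d\theta$. By Proposition \ref{berg}(1), the integral of $f_k$ over $\{|\rho|\le r\}$ is $O(k^{-1/2}\log k)$. On $\{|\rho|=r\}$ and on $S\cap\{|\rho|\ge r\}$ we have $V_1\le1$ and $B_\theta\le Ck^n$. Maximality of $p$ therefore gives
\[
B_\theta\le Ck^ne^{-\theta V_1}\quad\text{on }\{|\rho|\ge r\},
\]
so $f_k\le C$ there. On $S$ we have $f_k=0$. At almost every $z\notin S$, substitute $\tau=\theta\sqrt k|\rho(z)|$ in $f_k(z)$. The new integrand $k^{-n}B_\theta(z)$ is at most $Ce^{-\tau}$, and for fixed $\tau$ it tends to $\MA(p)(z)=0$ by Proposition \ref{berg}(3). Thus $F(\Phi+V_1,\Phi)=o(k^n)$ by \eqref{jac}.

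Now let $B_\theta=B_{\Phi+V_1+\theta V_2}$. Where $V_2>0$ we have $y\ge m$ and $V_1=\sqrt k|\rho|$. Multiply the bounds (1) and (2) of Proposition \ref{berg}, raised to the powers $3/4$ and $1/4$. This gives
\[
k^{-n}\int_0^1V_2B_\theta\,d\theta\le C\left(k^{1/4}e^{-\sqrt k|\rho|/4}+ky^{-3/2}\right).
\]
So $\{y\ge Y\}$ contributes $O(k^{-1/4}+Y^{-1/2})$ to the integral over $\Omega$. On $\{m\le y\le Y\}$ we apply Proposition \ref{berg}(4) with $H=(1-\theta)G_a+\theta G$. By \eqref{jac} and the formula for $\partial_\theta\log h_H$,
\begin{equation}\label{s2}
F(\Phi_0+ku,\Phi)=k^n\int_{\{t>a\}}\log\frac{h_G}{h_{G_a}}\,d\nu+o(k^n).
\end{equation}

\emph{Step 3: smoothing.} The function $W=\Phi_1-\Phi$ is bounded, is supported in $\{y\geq m\}$, and tends to zero in layer coordinates. Both $k^{-n}B_{\Phi+\theta W}$ and $k^{-n}\MA(\Phi+\theta W)$ are $O(1+ky^{-2})$ on its support. Both tend to $\MA(p)$ almost everywhere, by Lemma \ref{smooth}(3) and Proposition \ref{berg}(3). So \eqref{dct} gives $F(\Phi_1,\Phi)+\cE(\Phi_1,\Phi)=o(k^n)$. Together with \eqref{s1}, \eqref{s2} and the cocycle identities, this proves the proposition.
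\end{proof}

\section{Analytic torsion}

In this section constants are independent of $k$, and of $m$ unless they carry it as a subscript. We write $X=o_*(k^j)$ if $\lim_{m\to\infty}\limsup_{k\to\infty}k^{-j}|X|=0$.

Fix a smooth convex nonincreasing function $\ell$ on $(0,\infty)$ which equals $-\log s$ for $s\le1$ and is constant for $s\ge2$. Define a K\"ahler metric on $\overline\Omega$ by
\[
g=\ddb\left(k|z|^2+m\,\ell(\varrho/\sqrt\delta)\right).
\]
Then $g\ge kI$, with equality for $\varrho\ge2\sqrt\delta$, and $g$ is uniformly equivalent to $kI+m\varrho^{-2}\Pi$. For $dV=\det g\,d\lambda$ we get
\begin{equation}\label{vol}
\operatorname{Vol}\{\varrho_1\le\varrho\le\varrho_2\}\le Ck^n(\varrho_2+\delta/\varrho_1),\qquad\operatorname{Vol}(\Omega)\le Ck^n.
\end{equation}

\begin{lemma}\label{geom}
Each point of $Z=\{y\ge m/4\}$ is the center of a holomorphic chart $\{|\xi|<c\sqrt m\}\subset\Omega$ such that the following hold.
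\begin{enumerate}
\item In these charts $g$ is uniformly equivalent to $I$, and its derivatives of order $j$ are $O(m^{-j/2})$. The matrices $\ddb\Phi_i$, $i=0,1$, are bounded with all derivatives.
\item Given $R,\eta>0$, the points for which some $\ddb\Phi_i$ oscillates by more than $\eta$ on $\{|\xi|\le R\}$ form a set of volume $o_*(k^n)$.
\item On $Z$, each Chern-Weil form of $g$ of bidegree $(j,j)$, $j\ge2$, has $g$-norm at most $Cm^{-2}\delta/\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put the point at the origin and let $\varrho_0=\varrho(0)$. If $\varrho_0\ge3\sqrt\delta$, take $z=\sqrt\delta\zeta$; then $g$ is flat on $|\zeta|<c$. Otherwise rotate so that $d\rho(0)=b\,d\re z_n$ with $b>0$, and take $z'=\sqrt\delta\zeta'$, $z_n=\varrho_0\zeta_n$. Then
\[
\varrho/\varrho_0=1-b\re\zeta_n+O(\delta/\varrho_0)\quad\text{in }C^\infty(|\zeta|<c),
\]
and the error vanishes to second order at $0$. Hence $g/m$ is equivalent to $I$ and bounded in $C^\infty$. It is also within $O(\delta/\varrho_0)$, in $C^\infty$, of the product of the flat metric in $\zeta'$ and a metric in $\zeta_n$. The curvature of this product is a multiple of $d\zeta_n\wedge d\bar\zeta_n$, so its Chern-Weil forms vanish for $j\ge2$. With $\xi=\sqrt m\zeta$ we obtain (3) and the assertions about $g$ in (1).

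The map $\xi\mapsto z$ is linear of norm $O(r)$. By Lemma \ref{smooth}, the $\xi$-derivatives of $kp_r$ of order at least two are bounded, and those of $\alpha_r$ of order at least one are $O(r)$. The functions $G/m$ and $(1-\chi_m)y/m$ are bounded in $C^\infty$ as functions of $\zeta$. Since $\Phi_1=kp_r+G+(1-\chi_m)\alpha_ry$, (1) follows.

On $\{y\le Y\}$ we have $\Phi_1=k\phi+G-\alpha_ry\chi_m$ for large $k$. So the third $\xi$-derivatives of $\Phi_i$ are at most $Cm^{-1/2}+C_{m,Y}r$ there. At every regular point of $\Omega$, the oscillation in (2) tends to zero as $k\to\infty$, by Lemma \ref{smooth}(3). The intermediate region $\{y\ge Y,\ |\rho|\le\varepsilon\}$ has volume at most $Ck^n(\varepsilon+m/Y)$ by \eqref{vol}. These three facts give (2).
\end{proof}

Let $U=\Phi_1-\Phi_0\in C_c^\infty(\Omega)$ and $\Phi_\theta=\Phi_0+\theta U$. On the space of $(n,\bullet)$-forms that are square integrable for $g$, consider $d_\theta=e^{-\Phi_\theta/2}\bar\partial e^{\Phi_\theta/2}$ with its maximal domain. Then $D_\theta=d_\theta+d_\theta^*$ is self-adjoint, with domain independent of $\theta$, and $\Box_\theta=D_\theta^2$ is the weighted $\bar\partial$-Neumann Laplacian. Let $N$ act as $q$ on $(n,q)$-forms, and let $\Str=\Tr(-1)^N$.

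We use the Morrey-Kohn-H\"ormander inequality \cite{Hor65,MM07}. Suppose $D$ is defined in this way from a smooth psh weight whose Hessian has least eigenvalue $\mu$ relative to $g$. Then
\begin{equation}\label{mkh}
\int_\Omega\mu|f|^2\,dV\le\|Df\|^2
\end{equation}
for every $f$ of degree $q\ge1$ in the domain of $D$.

By Lemma \ref{geom}(1), on each unit ball centered in $Z$ the weight $\Phi_\theta$ is a pluriharmonic function plus a function bounded in $C^\infty$. After a unitary change of gauge, $D_\theta$ has coefficients bounded in $C^\infty$ there. Hence interior elliptic estimates hold uniformly on $Z$.

\begin{lemma}\label{count}
There is $E_0>0$ such that the following holds for $0<E\le E_0$, $q\ge1$ and $i=0,1$. The spectral subspace of $\Box_i$ for $[0,E]$ in degree $q$ has dimension at most
\[
Ck^n\sqrt E+C_mk^{n-1/2},
\]
and it is zero if $E<c_m/k$.
\end{lemma}

\begin{proof}
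By \eqref{lower}, $\mu\ge c\delta/\varrho$ on $\Sigma$, and $\mu\ge c_m/k$ everywhere. So \eqref{mkh} gives the last assertion. Let $f_1,\dots,f_l$ be orthonormal in the spectral subspace, and put $b=\sum|f_j|^2$. By \eqref{mkh}, $\int\mu b\,dV\le El$. Therefore
\[
l\le2\int_{\{\mu<2E\}}b\,dV,\qquad\{\mu<2E\}\subset\{\varrho\ge\min(c\delta/E,c_0r)\}\subset Z,
\]
if $E_0$ is small. Note that $b(z)\le\binom nq\sup|f(z)|^2$, where $f$ ranges over the unit vectors of the spectral subspace. Elliptic estimates give
\begin{equation}\label{ell}
|f(z)|^2\le C\int_{B_g(z,1)}|f|^2dV+C\|\Box_i^{\,n}f\|^2,\qquad z\in Z.
\end{equation}
Thus $b\le C$ on $Z$. By \eqref{vol}, the part of $\{\mu<2E\}$ with $\varrho\le3\sqrt\delta$ contributes at most $Ck^nE+C_mk^{n-1/2}$.

If $\varrho(z)>3\sqrt\delta$, add to $\Phi_i$ the convex function $w=\sqrt E\,(1+k|\cdot-z|^2)^{1/2}$. We have $\ddb w\ge c\sqrt E\,g$ on $B_g(z,1)$. Also $|dw|_g\le C\sqrt E$ everywhere, so the addition changes $D_i$ by an operator of norm $O(\sqrt E)$. Now \eqref{mkh} for $\Phi_i+w$ gives
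\[
c\sqrt E\int_{B_g(z,1)}|f|^2dV\le2\|D_if\|^2+CE\le C'E.
\]
By \eqref{ell}, $b(z)\le C\sqrt E$. Integration completes the proof.
\end{proof}

Let $\kappa=\chi(4y/m)$. This function is supported in $Z$, equals $1$ within distance $c\sqrt m$ of the support of $U$, and satisfies $|d\kappa|_g\le Cm^{-1/2}$.

\begin{lemma}\label{trace}
There is a Schwartz seminorm $\|\cdot\|$ such that, for even Schwartz functions $h$,
\begin{gather*}
\|h(D_1)-h(D_0)\|_{\rm tr}\le Ck^n\|h\|,\\
\left|\Str N(1-\kappa)(h(D_1)-h(D_0))\right|\le Ck^nm^{-1/2}\|h\|.
\end{gather*}
\end{lemma}

\begin{proof}
Let $h_2(s)=(1+s^2)^{-n-1}$ and $h=h_1h_2$. The set $Z$ is covered by $O(k^n)$ unit balls, and on each of them the embedding $W^{2n+2,2}\to L^2$ is trace class. Hence $\|1_Zh_2(D_i)\|_{\rm tr}\le Ck^n$. Write
\begin{gather*}
h(D_1)-h(D_0)=h(D_1)\kappa-\kappa h(D_0)+\Delta(h),\\
\Delta(h)=h(D_1)(1-\kappa)-(1-\kappa)h(D_0).
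\end{gather*}
The first two terms have trace norm at most $Ck^n\|h\|$, and the supertrace in the statement equals $\Str N\Delta(h)$.

The operator $\Xi=D_1(1-\kappa)-(1-\kappa)D_0$ is a bundle map supported in $Z$, of size $O(m^{-1/2})$. By Duhamel's formula,
\[
\Delta(h_j)=\frac i{2\pi}\int_{\mathbb R}\hat h_j(\tau)\int_0^\tau e^{i(\tau-s)D_1}\,\Xi\,e^{isD_0}\,ds\,d\tau .
\]
Moreover $\Delta(h)=h_1(D_1)\Delta(h_2)+\Delta(h_1)h_2(D_0)$. The first term contains the factor $h_1(D_1)\Xi$, and the second contains $\Xi h_2(D_0)$. Hence $\|\Delta(h)\|_{\rm tr}\le Ck^nm^{-1/2}\|h\|$.
\end{proof}

By finite propagation speed \cite{CGT82} and the uniform elliptic estimates, the local theory of the heat kernel on closed manifolds applies over $Z$. We need three facts from that theory \cite{BGV,MM07}. Let $e_i(t,z)$ be the pointwise supertrace of the kernel of $Ne^{-t\Box_i}$ on the diagonal, relative to $dV$.
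\begin{enumerate}
\item[(H1)] Uniformly on $Z$, $e_i(t,z)=\sum_{j=0}^nc_{ij}(z)t^{-j}+O(t)$ for $t\le1$. If the metric and the curvature converge in $C^\infty_{loc}$ in charts exhausting $\mathbb{C}^n$, then $e_i(t,0)$ and $c_{ij}(0)$ converge to their values for the limit.
\item[(H2)] For a flat metric and constant curvature with eigenvalues $\lambda_j\ge0$, Mehler's formula gives
\[
e(t)=-\pi^{-n}\sum_j\frac{\lambda_j}{e^{t\lambda_j}-1}\prod_{l\ne j}\lambda_l.
\]
\item[(H3)] As $t\to0$, the local index theorem gives
\[
\Str(Ue^{-t\Box_\theta})\to\int_\Omega U\operatorname{Td}(g)\,e^{-c_1(g)}e^{dd^c\Phi_\theta}.
\]
\end{enumerate}

\begin{proposition}\label{torsion}
We have
\[
F(\Phi_1,\Phi_0)+\cE(\Phi_1,\Phi_0)=-\tfrac12\left(\Ent(\Phi_1)-\Ent(\Phi_0)\right)+o_*(k^n).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the anomaly.} Put $\vartheta(t)=\Str N(e^{-t\Box_1}-e^{-t\Box_0})$. The derivative $\dot\Box_\theta$ is a differential operator with compactly supported coefficients, so its product with a heat operator is trace class. Duhamel's formula gives
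\[
\vartheta(t)=-t\int_0^1\Str(N\dot\Box_\theta e^{-t\Box_\theta})\,d\theta.
\]
We have $\dot d=\frac12[d,U]$, $\dot d^*=-\frac12[d^*,U]$, $[N,d]=d$ and $[N,d^*]=-d^*$. As in \cite{BGS88}, cyclicity of the supertrace yields
\[
\Str(N\dot\Box e^{-t\Box})=\Str\big((d\dot d^*-d^*\dot d)e^{-t\Box}\big)=-\Str(U\Box e^{-t\Box})=\partial_t\Str(Ue^{-t\Box}).
\]
There are no harmonic forms of positive degree, so $\Str(Ue^{-t\Box_\theta})\to\int UB_{\Phi_\theta}d\lambda$ as $t\to\infty$. By \eqref{jac} and (H3),
\begin{equation}\label{anomaly}
F(\Phi_1,\Phi_0)=-\int_0^1\!\!\int_\Omega U\operatorname{Td}(g)e^{-c_1(g)}e^{dd^c\Phi_\theta}\,d\theta+\int_0^\infty\vartheta(t)\frac{dt}t.
\end{equation}
In particular the last improper integral converges.

Now $\operatorname{Td}(g)e^{-c_1(g)}=1+\frac12dd^c\log\det g+\cdots$. Since $|U|\le Cy\le Cm\varrho/\delta$, Lemma \ref{geom}(3) and \eqref{vol} show that the omitted terms contribute $O(k^n/m)$. After an integration by parts, the first term on the right of \eqref{anomaly} becomes
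\begin{equation}\label{index}
-\cE(\Phi_1,\Phi_0)-\frac12\int_\Omega\log\det g\,\big(\MA(\Phi_1)-\MA(\Phi_0)\big)\,d\lambda+O(k^n/m).
\end{equation}

\emph{Step 2: large time.} Let $t\ge1$. Split $e^{-ts^2}$ by a fixed smooth partition of unity subordinate to $\{s^2<E_0\}$ and $\{s^2>E_0/2\}$. By Lemma \ref{trace}, the second part contributes $O(k^ne^{-ct})$ to $\vartheta(t)$. Since $N$ vanishes in degree $0$, Lemma \ref{count} bounds the contribution of the first part by
\[
Ck^nt^{-1/2}+C_mk^{n-1/2}e^{-c_mt/k}.
\]
Consequently, for $T\ge1$,
\begin{equation}\label{tail}
\int_T^\infty|\vartheta(t)|\frac{dt}t\le Ck^nT^{-1/2}+C_mk^{n-1/2}\log k.
\end{equation}

\emph{Step 3: bounded time.} For $t\le T$ we claim that
\[
\vartheta(t)=\int_\Omega\kappa\,(e_1-e_0)(t,z)\,dV+O_T(tk^nm^{-1/2}).
\]
Write $e^{-ts^2}=h(s)+\tilde h(s)$ with $h$ even, $\hat h$ supported in $[-1,1]$, and $\|\tilde h\|=O_T(t)$. Finite propagation speed gives $(1-\kappa)(h(D_1)-h(D_0))=0$. Lemma \ref{trace} applied to $\tilde h$ proves the claim.

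Integrate against $dt/t$ over $(0,T)$ and take finite parts at $t=0$. By (H1), the finite part of $\int_0^Te_i(t,z)\,dt/t$ is bounded by $C_T$ on $Z$. By (H1) and Lemma \ref{geom}(1),(2), we may replace it by the value from (H2), at a total cost of $o_*(k^n)$. Here the $\lambda_j$ are the eigenvalues of $\ddb\Phi_i(z)$ relative to $g(z)$.

In (H2) we have $|e(t)|\le C/t$. Also
\[
\int_\varepsilon^\infty\frac{dt}{t(e^{t\lambda}-1)}=\frac1{\varepsilon\lambda}+\frac12\log(\varepsilon\lambda)+\text{const}+o(1)\qquad(\varepsilon\to0).
\]
So the model finite part is
\[
-\tfrac12\pi^{-n}\lambda_1\cdots\lambda_n\big(\log(\lambda_1\cdots\lambda_n)+c_*\big)+O(1/T),
\]
with a constant $c_*$ depending only on $n$, and with $0\log0=0$. We have $\Phi_1=\Phi_0$ where $\kappa\ne1$. Constants such as $c_*$ drop out, because $\MA(\Phi_1)$ and $\MA(\Phi_0)$ have the same integral. Letting $k$, $m$ and $T$ tend to infinity in this order, and using \eqref{tail}, we get
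\[
\int_0^\infty\vartheta\frac{dt}t=-\frac12\int_\Omega\left(\MA(\Phi_1)\log\frac{\MA(\Phi_1)}{\det g}-\MA(\Phi_0)\log\frac{\MA(\Phi_0)}{\det g}\right)d\lambda+o_*(k^n).
\]
When this is added to \eqref{index}, the metric $g$ cancels.
\end{proof}

\section{Main Result}

It remains to evaluate the terms in Propositions \ref{reduce} and \ref{torsion}. The function $-G_a'$ decreases from $A$ to $a$. Inside integrals against $\nu$, the symbol $G_a''$ stands for its value at the point where $-G_a'=t$. The same convention applies to $G$, which is the case $a=0$.

\begin{lemma}\label{entropy}
For fixed $m$, as $k\to\infty$,
\begin{align*}
k^{-n}\big(\Ent(\Phi_1)-\Ent(\Phi_0)\big)={}&\Ent(p)-\Ent(\phi)-M\log k+\int_{\{a<t<A/2\}}\log(JG_a'')\,d\nu\\
&-\int_{\{t<A/2\}}\log(JG'')\,d\nu+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Put $f_i=k^{-n}\MA(\Phi_i)$. As $f_0$ and $f_1$ have the same integral, the left side is $\int(f_1\log f_1-f_0\log f_0)d\lambda$. Outside $\Sigma$, the functions $f_1$ and $f_0$ are bounded and converge almost everywhere to $\MA(p)$ and $\MA(\phi)$. This gives $\Ent(p)-\Ent(\phi)$.

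On $\Sigma$ we have $\Phi_1=k\phi+G-\alpha_ry\chi_m$. By Lemma \ref{smooth}(2), the restriction of $k^{-1}\ddb\Phi_1$ to $\ker\partial\rho$ is $\ddb\phi-G_a'\ddb\rho+O((1+y)r)$. The mixed entries are $O(1)$, and the normal entry is $\frac k4G_a''(1+O(r))+O(1)$. Hence
\[
f_1=kG_a''(y)\big(J(x,-G_a'(y))+O((1+y)r)\big)+O(1),\qquad G_a''=O((1+y)^{-3}).
\]
The substitution $t=-G_a'(y)$ gives $\int_\Sigma f_1d\lambda=\nu\{a<t<A\}+O(r)$. Since $0\le f_1/k\le C(1+y)^{-2}$ on $\Sigma$, dominated convergence gives
\[
\int_\Sigma f_1\log f_1\,d\lambda=\nu\{a<t<A\}\log k+\int_{\{a<t<A\}}\log(JG_a'')\,d\nu+o(1).
\]
The same holds for $f_0$ with $a=0$. The parts with $t\ge A/2$ correspond to $y<m$, and they cancel in the difference.
\end{proof}

\begin{lemma}\label{laplace}
There is a constant $\gamma$, independent of $m$, such that as $m\to\infty$,
\begin{multline*}
\int_{\{t<A/2\}}\log\big(h_G\sqrt{G''}\big)d\nu-\int_{\{a<t<A/2\}}\log\big(h_{G_a}\sqrt{G_a''}\big)d\nu+\int_{\{t>A/2\}}\log\frac{h_G}{h_{G_a}}\,d\nu\\
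=\gamma m+\frac M2\log2\pi+o(1).
\end{multline*}
\end{lemma}

\begin{proof}
Let $t\ge A/2$. Convexity of $G_a$ gives $0\le h_{G_a}-h_G\le e^{-tm-Am/2}/(t-A/4)$. Integrating over $[m/2,m/2+1]$ gives $h_G\ge e^{-t(m/2+1)-2Am/3}$. So the third integrand is $O(e^{-t(m/6-1)})$, and the third integral tends to zero.

Let $a<t<A/2$ and write $ty+G_a(y)=m\,w(y/m)$. The convex function $w$ does not depend on $m$. It has an interior minimum at a point $s_t\le C(t-a)^{-1/2}$. By Laplace's method,
\[
\log\big(h_{G_a}\sqrt{G_a''}\big)+m\,w(s_t)\to\tfrac12\log2\pi.
\]
We have $w''\le C$ everywhere and $w''\ge c(t-a)^{3/2}$ on $[0,s_t+1]$. Hence $\sqrt m\int_0^\infty e^{-m(w-w(s_t))}ds$ lies between $c$ and $C(t-a)^{-3/2}$. The convergence is therefore dominated by $C(1+|\log(t-a)|)$. Integrate it against $\nu$, do the same with $a=0$, and subtract.
\end{proof}

We can now prove the expansion stated in the introduction.

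\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{C}^n$, $n\ge1$, be a smoothly bounded strongly pseudoconvex domain. Let $\phi\in C^\infty(\overline\Omega)$ be strictly psh on $\overline\Omega$, and let $u\in C_c^\infty(\Omega)$ be real valued. Let $p$ be the psh envelope of $\phi+u$, let $a$ be the outward normal derivative of $p-\phi$, and let $J$ and $\nu$ be as in \eqref{nu}. Then, as $k\to\infty$,
\[
\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=-k^{n+1}\cE(p)+\frac M2\,k^n\log k+k^n\mathcal S+o(k^n),
\]
where $M=\int_\Omega(\MA(p)-\MA(\phi))d\lambda=\nu\{t<a\}$ and
\[
\mathcal S=\frac12\big(\Ent(\phi)-\Ent(p)\big)+\frac12\int_{\partial\Omega}\int_0^{a(x)}J(x,t)\log\big(2\pi t^2J(x,t)\big)\,dt\,d\sigma(x).
\]
\end{theorem}

\begin{proof}
Put $Y_k=k^{-n}F(k\psi,k\phi)-\frac M2\log k-\mathcal S$. We must show that $Y_k+k\cE(p)\to0$.

The functions $\Phi/k$ and $\Phi_0/k$ depend on $k$ and $m$ only through $\delta=m/k$. So we may define
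\[
\mathcal R(\delta)=\cE(\Phi/k,\Phi_0/k)-\gamma\delta.
\]
The Monge-Amp\`ere measures in this energy have bounded mass by \eqref{vol}, and $|\Phi-\Phi_0|/k\le C|\rho|$. On compact subsets of $\Omega$, the differences $\Phi/k-p$ and $\Phi_0/k-\phi$ tend to zero in $C^2$. Therefore $\mathcal R(\delta)\to\cE(p)$ as $\delta\to0$.

Propositions \ref{reduce} and \ref{torsion} give
\begin{align*}
k^{-n}F(k\psi,k\phi)={}&-k\,\cE(\Phi/k,\Phi_0/k)-\tfrac12k^{-n}\big(\Ent(\Phi_1)-\Ent(\Phi_0)\big)\\
&+\int_{\{t<a\}}\log(th_G)\,d\nu+\int_{\{t>a\}}\log\frac{h_G}{h_{G_a}}\,d\nu+o_*(1).
\end{align*}
Insert Lemma \ref{entropy}. The integrals against $\nu$ add up to $\int_{\{t<a\}}\log(t\sqrt J)\,d\nu$ plus the left side of Lemma \ref{laplace}. Thus
\begin{equation}\label{last}
\eta(m):=\limsup_{k\to\infty}|Y_k+k\mathcal R(m/k)|\to0\qquad(m\to\infty).
\end{equation}

The quantity $Y_k$ does not depend on $m$. Compare \eqref{last} for $m$ and $2m$, recalling that $k$ is a real parameter. This gives
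\[
\limsup_{\delta\to0}\frac{|\mathcal R(2\delta)-\mathcal R(\delta)|}\delta\le\frac{\eta(m)+\eta(2m)}m
\]
for every large $m$, so the left side is zero. Summing over dyadic scales, we obtain $\mathcal R(\delta)=\cE(p)+o(\delta)$. Hence $\limsup_k|Y_k+k\cE(p)|=\eta(m)$ for every large $m$, and \eqref{last} finishes the proof.
\end{proof}

The logarithmic term appears at a threshold.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, there is $s_0\in(0,\infty]$ with the following property. For $s\ge0$, the coefficient of $k^n\log k$ for the test function $su$ is zero if $s\le s_0$ and positive if $s>s_0$. Moreover $s_0<\infty$ if and only if $u$ takes a negative value.
\end{corollary}

\begin{proof}
The envelope $p_s$ of $\phi+su$ is concave in $s$ and has fixed boundary values. So the normal derivative $a_s(x)$ of $p_s-\phi$ is convex in $s$. It is nonnegative and vanishes for small $s$, hence it is continuous and nondecreasing. This gives $s_0$.

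If $u\ge0$, then $p_s\ge\phi$, and so $a_s=0$. Suppose instead that $u\le-c<0$ on a closed ball $B\subset\Omega$. Let $\tilde\phi$ be the harmonic extension of $\phi|_{\partial\Omega}$. Let $w$ be harmonic on $\Omega\setminus B$, with $w=-1$ on $B$ and $w=0$ on $\partial\Omega$. Then $p_s\le\tilde\phi+csw$, and Hopf's lemma shows that $a_s\to\infty$ as $s\to\infty$.
\end{proof}

\begin{remark}
For $n=1$ we have $J=1/4\pi$. Then $M=\frac1{4\pi}\int a\,d\sigma$, and the boundary part of $\mathcal S$ is $\frac1{4\pi}\int a\log\frac a{e\sqrt2}\,d\sigma$. For radial data on the disc, the origin of the logarithm is visible on the monomials. For about $Mk$ of them, adding $u$ moves the maximum of $|z|^{2j}e^{-k\phi}$ from the boundary to the interior. The prefactor in Laplace's method then changes from order $k^{-1}$ to order $k^{-1/2}$.
\end{remark}

\end{document}
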